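\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Hidden Frequency Cutoff of Mexican Needlet Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the information on the spectrum of an isotropic Gaussian field on the sphere that is carried by its Mexican needlet energies at scales $b_1,\dots,b_n$. Although the needlets have unbounded frequency support, the energies are locally asymptotically equivalent to an ideal low-pass filter when no scale dominates. The cutoff is $(b_1^2+\dots+b_n^2)^{1/2}$ if this number is much larger than $n$, and it is $n$ in the opposite case. It depends neither on the order of the needlets nor on the spectral index. For geometric scales we obtain the efficiency bound for the index as a geometric mean, and the variance of the Whittle estimator as the corresponding arithmetic mean. An explicit estimator attains the bounds.
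\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to determine how much can be learned about the angular power spectrum $C_l$ of an isotropic Gaussian field on $\mathbb S^2$ from the energies of its Mexican needlet transform \cite{GM}. In terms of the empirical spectrum $\widehat C_l$, the energy at scale $b>0$ is
\begin{equation}\label{energy}
\Lambda(b)=\sum_{l\ge1}f_p^2(l/b)\,(2l+1)\,\widehat C_l,\qquad f_p(x)=x^{2p}e^{-x^2}.
\end{equation}
Durastanti and Lan \cite{DL}, motivated by Cosmic Microwave Background data, used the energies at $b=B^j$ to build a Whittle estimator of the index $\alpha_0$ in $C_l\sim G_0l^{-\alpha_0}$. They compared it with the standard needlet estimator of \cite{DLM2} at the same scales, and recommended Mexican needlets when $4p>\alpha_0$. This comparison raises a question. A standard needlet vanishes above a known multipole, so it is clear which data it uses, whereas $f_p$ is positive at every frequency. \emph{Up to which multipole does a finite family of Mexican needlet energies see?}

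We show that there is a sharp cutoff. Take distinct scales $b_1,\dots,b_n$, with no assumption on their spacing, and put
\[
\rho=(b_1^2+\dots+b_n^2)^{1/2}.
\]
If $n$ and $\max b_k$ are both $o(\rho)$, the energies have asymptotically the same local likelihood ratios as all the harmonic coefficients of degree $l\le\rho$. Thus scales add in quadrature, however strongly their energies are correlated. If instead $\rho=o(n)$, the same holds with $l\le n$ (Theorem \ref{main}). No relation between $p$ and $\alpha_0$ is required.

For the scales $B^j$ with $B$ fixed, the finest scale is not negligible and the answer takes another form. The best variance attainable by any function of the energies is proportional to the geometric mean of an explicit function against a Poisson kernel (Theorem \ref{geo}). The Whittle estimator attains the arithmetic mean of the same function (Theorem \ref{whittle}). It is therefore inefficient, by a factor that diverges as $B\downarrow1$.

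The benchmark for these results is the harmonic estimator of \cite{DLM1}, which has asymptotic variance $8/L^2$ when degrees up to $L$ are observed. Local asymptotic normality for the tail parameters of a Gaussian spectrum is known when the sample itself is observed: see \cite{BF} for fractional noise and \cite{SW}, \cite{Ca} for random fields. Those results rest on a Gaussian likelihood, which is not available for the energies. For time series, generalized least squares across wavelet scales appears in \cite{Ba}, \cite{MRT}, where optimality is among regression weights. The dependence of Mexican needlet correlations on $4p-\alpha_0$ is studied in \cite{LM}, \cite{Ma}. We know of no earlier information bound for the energies.

On the analytic side, the closest work is that of Agler and McCarthy \cite{AM}, who describe the limits of spans of monomials in $L^2[0,1]$ and find spaces $L^2[c,1]$ among them. After a change of variable, theirs is the case $4p=\alpha_0$ of our approximation problem with a continuous frequency. Here the weight may be arbitrarily singular and the frequencies form a lattice, which is what produces the second cutoff $n$. We must also show that nonlinear functions of a growing number of energies add no information.

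Section \ref{sec2} fixes the model and Section \ref{sec3} defines the estimator. Section \ref{sec4} proves the cutoff theorem, and Section \ref{sec5} treats geometric scales. Section \ref{sec6} returns to the narrow-band and plug-in procedures of \cite{DL} and states the limits of our results. The approximation theory is in the two appendices.

\section{Random fields and Mexican needlet energies}\label{sec2}

Let $T=\sum a_{lm}Y_{lm}$ be a centered isotropic Gaussian field. Put $\nu_l=2l+1$ and $\widehat C_l=\nu_l^{-1}\sum_m|a_{lm}|^2$. The variables $X_l=\nu_l\widehat C_l/C_l$ are independent, with laws $\chi^2_{\nu_l}$. The order $p\ge0$ is fixed and arbitrary.

\begin{condition}[Regularity]\label{reg}
We have $C_l=G_0(1+\delta_l)l^{-\alpha_0}>0$, where $G_0>0$, $\sum\nu_l\delta_l^2<\infty$ and $2<\alpha_0<\alpha_{\max}$. Only the arbitrary bound $\alpha_{\max}$ is known.
\end{condition}

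The data are $\Lambda=(\Lambda(b_1),\dots,\Lambda(b_n))$, for distinct $b_k>0$. As in \cite{DL}, we take the energies (\ref{energy}) to be observed exactly. The scales, their number and a reference multipole $L\to\infty$ depend on an index $N\to\infty$, usually omitted. We consider three regimes.

\begin{condition}[Few scales]\label{few}
$L=\rho$, $n=o(L)$ and $\max b_k=o(L)$.
\end{condition}

\begin{condition}[Many scales]\label{many}
$L=n$ and $\rho=o(L)$.
\end{condition}

\begin{condition}[Geometric scales]\label{geom}
The scales are $B^j$, $J_0\le j\le J$, with $B>1$ fixed. Moreover $L=B^J$, $n\to\infty$ and $n=o(L)$.
\end{condition}

The last condition covers both choices $J_0=1$ and $J_0=-J$ made in \cite{DL}. Put
\[
x_l=\frac{l^2}{L^2},\qquad t_k=\frac{2L^2}{b_k^2},\qquad \tau=\min_k t_k,\qquad a=\sum_k\frac2{t_k}=\frac{\rho^2}{L^2},
\]
and let $E$ be the real span of the functions $e^{-t_kx}$. The linear combinations of the energies are exactly the sums
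\begin{equation}\label{lin}
\sum_l x_l^{2p}f(x_l)\,\nu_l\widehat C_l,\qquad f\in E.
\end{equation}
In all three regimes $a=O(1)$ and, for large $N$, $\tau\ge2$. Under Condition \ref{geom} we number the exponents as $t_k=2q^k$, $0\le k<n$, with $q=B^2$.

We identify a sequence $(v_l)_{l\ge1}$ with the step function equal to $v_l$ on $\Delta_l=[x_l,x_{l+1})$ and to $0$ on $(0,x_1)$. Inner products and norms are those of $L^2(0,\infty)$. Since $|\Delta_l|=\nu_l/L^2$, the functions $\varepsilon_l=L\nu_l^{-1/2}1_{\Delta_l}$ are orthonormal. Define
\[
Z_l=\frac{X_l-\nu_l}{\sqrt{2\nu_l}},\qquad Z(v)=\sum_l\langle v,\varepsilon_l\rangle Z_l .
\]
Then $\operatorname{Var}Z(v)\le\|v\|^2$. For fixed $v\in L^2$, Lyapunov's theorem gives $Z(v)\to_d \mathcal N(0,\|v\|^2)$.

Finally, for $q>1$ and an integer $m\ge0$, let
\[
Q_m(\zeta)=\prod_{i=0}^{m-1}(1-q^{-i}\zeta)=\sum_i Q_{m,i}\zeta^i,\qquad \psi_m(x)=\sum_iQ_{m,i}e^{-q^ix}.
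\]
This is Richardson extrapolation: $\psi_m(x)=O(x^m)$ at the origin. The Mellin transform of $\psi_m$ is
\[
\Psi_m(z)=\int_0^\infty\psi_m(x)x^{z-1}dx=\Gamma(z)\,Q_m(q^{-z}),\qquad \re z>-m .
\]
It has no zeros with $|\im z|\le\pi/\log q$, because the real zeros of $Q_m(q^{-z})$ cancel poles of $\Gamma$. Throughout, $C$ denotes a constant independent of $N$.

\section{A two-step estimator of the spectral index}\label{sec3}

The first step compares two windows, one a dilate of the other. Fix an integer $m>\alpha_{\max}/2$. Under Condition \ref{geom}, take $g_1(x)=\psi_m(2x)$ and $g_2(x)=g_1(qx)$. Under Condition \ref{few} or \ref{many}, put $q=2$ and fix a nonzero $\phi\ge0$ in $C_c^\infty(0,1)$. Then let $g_1,g_2\in E$ be the approximations of $\phi(x)$ and $\phi(qx)$ constructed in Lemma \ref{approx}. Set
\[
U_i=L^{-2}\sum_l\nu_lx_l^{2p}g_i(x_l)\widehat C_l,\qquad K_i(\alpha)=L^{-2}\sum_l\nu_lx_l^{2p-\alpha/2}g_i(x_l).
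\]
By (\ref{lin}), each $U_i$ is a function of $\Lambda$. The pilot $\check\alpha$ is the smallest minimizer of $|U_2/U_1-K_2(\alpha)/K_1(\alpha)|$ over $[2,\alpha_{\max}]\cap L^{-1}\mathbb Z$.

The second step is generalized least squares. Writing $F_{kl}=f_p^2(l/b_k)\,l^{-\check\alpha}$, let
\[
\mu^{(1)}_k=\sum_l\nu_lF_{kl},\qquad \mu^{(2)}_k=\sum_l\nu_lF_{kl}\log\frac Ll,\qquad \Sigma_{kk'}=2\sum_l\nu_lF_{kl}F_{k'l}.
\]
The matrix $\Sigma$ is invertible, since a nonzero element of $E$ has fewer than $n$ real zeros. Let $(\theta_1,\theta_2)$ minimize $|\Sigma^{-1/2}(\Lambda-\theta_1\mu^{(1)}-\theta_2\mu^{(2)})|$. Our estimator is
\[
\widetilde\alpha=\check\alpha+\theta_2/\theta_1 .
\]

\section{Asymptotic properties}\label{sec4}

Let $\mathcal S$ be the space of continuous functions $s$ on $(0,\infty)$ with $|s(x)|\le C(1+|\log x|)$. Write $s_l=s(x_l)$, and $s_N$ for the corresponding step function. Let $\PP_s$ be the law of the field with spectrum $C_l\exp(s_l/L)$. We denote by $\PP_s^\Lambda$ and $\PP_s^{\le L}$ the resulting laws of $\Lambda$ and of $(a_{lm})_{1\le l\le L}$.

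Put $\lambda(x)=-\frac12\log x$. The direction $s=h_1+h_2\lambda$ changes the amplitude and moves the index to $\alpha_0+h_2/L$. We call an estimator \emph{efficient} if, in this local model, it is regular and its limit law is the optimal one in the convolution and local asymptotic minimax theorems for $(\PP_s^\Lambda)$; see \cite[Section 3.11]{VW}. The competitors are all measurable functions of $\Lambda$.

\begin{theorem}\label{main}
Assume Condition \ref{reg} and either Condition \ref{few} or Condition \ref{many}. For every $s\in\mathcal S$,
\[
\log\frac{d\PP_s^\Lambda}{d\PP_0^\Lambda}-\log\frac{d\PP_s^{\le L}}{d\PP_0^{\le L}}\longrightarrow0\quad\text{in $\PP_0$-probability.}
\]
Moreover $L(\widetilde\alpha-\alpha_0)\to_d\mathcal N(0,8)$, and $\widetilde\alpha$ is efficient.
\end{theorem}

The proof identifies the limit of the space of statistics (\ref{lin}). Put
\[
\beta=2p-\alpha_0/2,\qquad P=2\beta+1=4p+1-\alpha_0 .
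\]
Call positive weights $\omega_l=\omega_{l,N}$ \emph{admissible} if $\omega_l^{\pm1}\le C(1+x_l)$ and $\omega_l\to1$ uniformly for $x_l$ in compact subsets of $(0,\infty)$. For such weights let
\[
V_N=\{(\omega_lx_l^\beta f(x_l))_{l\ge1}:f\in E\}.
\]
A prime will indicate that the coordinate $l=1$ has been set to zero.

Under Condition \ref{few} or \ref{many}, let $V=L^2(0,1)$. Under Condition \ref{geom}, let $m$ be the least nonnegative integer with $P+2m>0$, write $\Psi=\Psi_m$, and let $V$ be the closed span of
\begin{equation}\label{ek}
e_k(x)=q^{k/2}e_0(q^kx)\quad(k\ge0),\qquad e_0(x)=\gamma^{-1}x^\beta\psi_m(2x).
\end{equation}
Here $\gamma=2^{-\beta-1}\Psi(\beta+1)$, so that $\int e_0=1$. The next result is proved in Appendix \ref{appB}.

\begin{proposition}\label{spaces}
Assume one of Conditions \ref{few}--\ref{geom}, and let the weights be admissible.
\begin{itemize}
\item[(a)] Every element of $V$ is the $L^2$ limit of some $v_N\in V_N$.
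\item[(b)] For large $N$, $|v(x)|\le Ce^{-x/2}\|v'\|$ for all $v\in V_N$ and $x\ge C$.
\item[(c)] If $v_N\in V_N$ and $\|v_N'\|=O(1)$, all weak limit points of $v_N'$ lie in $V$.
\end{itemize}
\end{proposition}

By (a) and (b), $v\mapsto\int sv$ is bounded on $V$ for $s\in\mathcal S$. Let $\Pi s\in V$ represent this functional. Define $\Pi_Ns\in V_N$ and $\Pi_N's\in V_N'$ in the same way, using $s_N$. Then
\begin{equation}\label{proj}
\Pi_Ns\to\Pi s,\qquad \Pi_N's\to\Pi s\qquad\text{in }L^2 .
\end{equation}
Indeed, let $v_N$ be either sequence. We have $s_N\to s$ in $L^2$ of every bounded interval, so (b) gives $\|v_N\|^2=\langle s_N,v_N\rangle\le C\|v_N\|$. A weak limit point lies in $V$ by (c), and testing against the sequences in (a) shows that it is $\Pi s$. Finally $\|v_N\|^2=\langle s_N,v_N\rangle\to\|\Pi s\|^2$.

Let $v_*$ be the component of $\Pi\lambda$ orthogonal to $\Pi1$. The computations below and in Section \ref{sec5} show that $\Pi1$ and $v_*$ are nonzero.

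\begin{proof}[Proof of Theorem \ref{main}]
Here $\Pi s=s1_{(0,1)}$. Taylor's formula gives
\[
\log\frac{d\PP_s^{\le L}}{d\PP_0^{\le L}}=\frac12\sum_{l\le L}\Big\{X_l(1-e^{-s_l/L})-\frac{\nu_ls_l}L\Big\}=\frac{Z(\Pi s)}{\sqrt2}-\frac{\|\Pi s\|^2}4+o_p(1).
\]
Also $v_*=(\lambda-\frac12)1_{(0,1)}$, so $\|v_*\|^2=\frac14$. It remains to apply Lemmas \ref{lan} and \ref{est}.
\end{proof}

\begin{lemma}\label{lan}
Assume Condition \ref{reg} and one of Conditions \ref{few}--\ref{geom}. For $s\in\mathcal S$, under $\PP_0$,
\[
\log\frac{d\PP_s^\Lambda}{d\PP_0^\Lambda}=\frac{Z(\Pi s)}{\sqrt2}-\frac{\|\Pi s\|^2}4+o_p(1).
\]
\end{lemma}

\begin{proof}
For $0\le u\le1$ let $\E_u$ refer to $\PP_{us}$, with $X_l$ and $Z_l$ standardized under that law. The weights $\omega_l=(1+\delta_l)e^{us_l/L}$ are admissible along every sequence $u=u_N$. All limits below are therefore uniform in $u$.

\emph{Step 1: the score.} Let $F=F(\Lambda)$ with $F\in C_c^\infty(\mathbb R^n)$, and write $\partial_l=\partial/\partial Z_l$. Then
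\begin{equation}\label{deriv}
\frac d{du}\E_uF=\sum_l\frac{s_l}L\,\E_u\Big[X_l\frac{\partial F}{\partial X_l}\Big]=\sum_l\E_u\Big[\Big(\frac{\langle s_N,\varepsilon_l\rangle}{\sqrt2}+\frac{s_lZ_l}L\Big)\partial_lF\Big].
\end{equation}
For fixed $N$, these series and the following ones converge absolutely, because the elements of $V_N$ have Gaussian decay in $l$. The term $l=1$ equals $s_1\E_u[(X_1-3)F]/(2L)=o(1)\|F\|_\infty$.

Each energy is a constant plus $Z(v)$ for some $v\in V_N$. Hence the gradient $\sum_{l\ge2}(\partial_lF)\varepsilon_l$ lies in $V_N'$, and the vector multiplying it in (\ref{deriv}) may be projected onto $V_N'$. This idea goes back to Stam's inequality \cite{St}. For $l,j\ge2$ put
\[
y_l=\frac{\langle\Pi_N's,\varepsilon_l\rangle}{\sqrt2},\qquad A_{lj}=\frac{s_j}L\langle\Pi_N'\varepsilon_j,\varepsilon_l\rangle,\qquad S_l=\sqrt{\frac{\nu_l}2}\Big(1-\frac{\nu_l-2}{X_l}\Big).
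\]
The variable $S_l$ is the location score of $Z_l$. After projection and integration by parts, the terms $l\ge2$ of (\ref{deriv}) add up to
\[
\E_u\Big[F\Big(\sum_ly_lS_l+\sum_{l,j}A_{lj}(S_lZ_j-1_{\{l=j\}})\Big)\Big].
\]

For $\nu_l\ge5$, the moments of the chi-square law give
\[
\E S_l=0,\qquad \E S_lZ_l=1,\qquad \E(S_l-Z_l)^2=\frac4{\nu_l-4},\qquad \E S_l^2Z_l^2\le C .
\]
Terms of the double sum that belong to different sets $\{l,j\}$ are orthogonal. Taking an orthonormal basis $(v^i)$ of $V_N'$ and using Proposition \ref{spaces}(b), we bound its variance by
\[
C\sum_{l,j}A_{lj}^2=\frac C{L^2}\sum_{i=1}^n\|s_Nv^i\|^2\le\frac{Cn\log^2L}{L^2}\longrightarrow0 .
\]
By (\ref{proj}), $\sum y_l^2$ is bounded and $y_l\to0$ for each fixed $l$. So the variance $\sum4y_l^2/(\nu_l-4)$ of $\sum y_l(S_l-Z_l)$ also tends to zero. Using (\ref{proj}) again,
\begin{equation}\label{score}
\frac d{du}\E_uF=\E_u\big[F\,Z(\Pi s)/\sqrt2\big]+o(1)\|F\|_\infty ,
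\end{equation}
where the $o(1)$ is uniform in $F$.

\emph{Step 2: integration in $u$.} Let $v=\Pi_Ns$, computed with the weights for $u=0$, and put
\[
Y=\frac1{2L}\sum_l\nu_lv_l\big(\widehat C_l/C_l-1\big),\qquad I=\frac{\|\Pi s\|^2}2 .
\]
By (\ref{lin}), $Y$ is an affine function of $\Lambda$. Under $\PP_{us}$,
\[
Y=\frac{Z(e^{us_N/L}v)}{\sqrt2}+\frac L2\langle v,e^{us_N/L}-1\rangle=\frac{Z(\Pi s)}{\sqrt2}+uI+o_{L^2}(1).
\]
We may therefore replace $Z(\Pi s)/\sqrt2$ by $Y-uI$ in (\ref{score}). For $\chi\in C_c^\infty(\mathbb R)$ this yields
\[
\frac d{du}\E_u\big[F\chi(Y)e^{-uY+u^2I/2}\big]=o(1)\|F\|_\infty .
\]
Integrate over $[0,1]$ and take the supremum over $\|F\|_\infty\le1$. The signed measure $\chi(Y)(e^{-Y+I/2}\PP_s^\Lambda-\PP_0^\Lambda)$ thus tends to zero in total variation. Since $Y$ is tight under $\PP_0$, the log-likelihood ratio is $Y-I/2+o_p(1)$.
\end{proof}

\begin{lemma}\label{est}
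Under the assumptions of Lemma \ref{lan},
\[
L(\widetilde\alpha-\alpha_0)=\sqrt2\,Z(v_*)/\|v_*\|^2+o_p(1).
\]
The estimator $\widetilde\alpha$ is efficient, with asymptotic variance $2/\|v_*\|^2$.
\end{lemma}

\begin{proof}
Let $\epsilon_N=O(1/L)$ be deterministic, and put $R_l=x_l^{\epsilon_N/2}(1+\delta_l)X_l/\nu_l$. Suppose that step functions $v_N$ converge to $v$ in $L^2$ and are bounded by $Ce^{-x/2}$ for $x\ge C$. Then
\begin{equation}\label{expand}
\langle v_N,R\rangle=\langle v_N,1\rangle-\epsilon_N\langle v,\lambda\rangle+\sqrt2\,L^{-1}Z(v)+o_p(1/L).
\end{equation}
The $\delta_l$ do not contribute to the mean at this order. Indeed, the step function $L\delta$ has the fixed squared norm $\sum\nu_l\delta_l^2$ and concentrates at the origin, so it tends weakly to zero.

Take $\epsilon_N=0$ and $v_N=(x_l^\beta g_i(x_l))_l$. We get $U_i=G_0L^{-\alpha_0}\{K_i(\alpha_0)+O_p(1/L)\}$. By Lemma \ref{approx}, or by the properties of $\psi_m$ and $\Psi_m$, the functions $K_i$ converge in $C^1[2,\alpha_{\max}]$ to limits without zeros. The ratio of these limits is $q^{\alpha/2-2p-1}$, which has positive derivative. Hence $\check\alpha-\alpha_0=O_p(1/L)$.

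With probability close to one, $\check\alpha$ therefore takes one of a bounded number of grid values. By this discretization, due to Le Cam, it suffices to treat a deterministic pilot $\alpha_0+\epsilon_N$. Use the admissible weights $\omega_l=x_l^{-\epsilon_N/2}$. The sequences $(F_{kl})_l$ form a basis of $V_N$, and $\Sigma$ is a multiple of their Gram matrix. After dividing $\theta_1$ and $\theta_2$ by $G_0L^{\epsilon_N}$, the normal equations read
\[
\langle\Pi_N1,R-\theta_1-\theta_2\lambda_N\rangle=\langle\Pi_N\lambda,R-\theta_1-\theta_2\lambda_N\rangle=0 .
\]
By (\ref{proj}) and (\ref{expand}), $\theta_1=1+O_p(1/L)$ and
\[
\theta_2=-\epsilon_N+\sqrt2\,L^{-1}Z(v_*)/\|v_*\|^2+o_p(1/L).
\]
This proves the expansion.

By Lemma \ref{lan}, the local model $s=h_1+h_2\lambda$ is asymptotically normal, and its information matrix is half the Gram matrix of $\Pi1$ and $\Pi\lambda$. The variance bound for $h_2$ is thus $2/\|v_*\|^2$. Regularity of $\widetilde\alpha$ follows from the expansion and Le Cam's third lemma.
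\end{proof}

\begin{remark}\label{rate}
No choice of scales permits a rate faster than $\max(n,\rho)$. For any scales and any $L$ with $n+\rho=o(L)$, Appendix \ref{appB} proves Proposition \ref{spaces} with $V=\{0\}$. The proof of Lemma \ref{lan} then shows that the likelihood ratios tend to one. Conversely, if $L=\rho\to\infty$ and $\max b_k=o(\rho)$, the pilot converges at rate $\rho$ for every $n$, because Lemma \ref{approx} puts no restriction on $n$ in that case.
\end{remark}

\section{Geometric scales}\label{sec5}

We now assume Condition \ref{geom}. Put $r=1/B$ and
\[
c(B)=\frac{(B^2-1)^3}{B^4\log^2B},\qquad d\pi_B(\theta)=\frac{1-r^2}{|1-re^{i\theta}|^2}\,\frac{d\theta}{2\pi}\quad\text{on }[-\pi,\pi].
\]
Both variances will be expressed through the function
\[
w(\theta)=\frac2{\Psi(\frac{P+1}2)^2\log B}\sum_{j\in\mathbb Z}\Big|\Psi\Big(\frac P2+i\,\frac{\theta+2\pi j}{2\log B}\Big)\Big|^2 .
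\]
It is even, continuous and strictly positive. When $P>0$ we simply have $\Psi=\Gamma$.

\begin{theorem}\label{geo}
Assume Conditions \ref{reg} and \ref{geom}. For every $p\ge0$, the estimator $\widetilde\alpha$ is efficient, and
\[
B^J(\widetilde\alpha-\alpha_0)\to_d\mathcal N(0,\varsigma_*^2),\qquad \varsigma_*^2=c(B)\exp\int\log w\,d\pi_B .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{est}, we only have to compute $\|v_*\|$. For a finite sum $v=\sum d_ke_k$, write $d(\zeta)=\sum d_k\zeta^k$. By (\ref{ek}),
\begin{equation}\label{mellin}
\int_0^\infty v(x)x^{z-1-\beta}dx=\gamma^{-1}2^{-z}\Psi(z)\,d(q^{P/2-z}).
\end{equation}
Plancherel's theorem on the line $\re z=P/2$ gives
\begin{equation}\label{planch}
2\|v\|^2=\frac1{2\pi}\int_{-\pi}^\pi|d(e^{i\theta})|^2w(\theta)\,d\theta .
\end{equation}
Hence $V$ corresponds to the functions $d$ with real coefficients in the Hardy space $H^2$ of the disc. Evaluating (\ref{mellin}) and its derivative at $z=\beta+1$, we find for some constant $c_1$
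\[
\langle v,1\rangle=d(r),\qquad\langle v,\lambda\rangle=r\,d'(r)\log B+c_1d(r).
\]

Let $D$ be the Szeg\H o function of $w$ \cite{GS}, that is, the outer function with $|D|^2=w$ on the circle and $D(0)>0$. Then $D(r)^2=\exp\int\log w\,d\pi_B$. The map $d\mapsto g=dD$ is a bijection of $H^2$, and $\|g\|_{H^2}^2=2\|v\|^2$.

Now $\|v_*\|$ is the maximum of $\langle v,\lambda\rangle$ over unit vectors of $V$ with $\langle v,1\rangle=0$, that is, with $g(r)=0$. Dividing $g$ by the Blaschke factor at $r$ gives the sharp bound $|g'(r)|\le(1-r^2)^{-3/2}\|g\|_{H^2}$. Therefore
\[
\frac2{\|v_*\|^2}=\frac{(1-r^2)^3}{r^2\log^2B}\,D(r)^2=\varsigma_*^2 .
\]
In the same way, the sharp bound $|g(r)|\le(1-r^2)^{-1/2}\|g\|_{H^2}$ gives
\begin{equation}\label{pi1}
\|\Pi1\|^2=\frac2{(1-r^2)D(r)^2}.
\end{equation}
In particular $\Pi1$ and $v_*$ are nonzero.
\end{proof}

Let $\mu_j(\alpha)=\sum_l\nu_lf_p^2(l/B^j)l^{-\alpha}$ and $u_j=-\mu_j'/\mu_j$, and let $\bar u$ be the average of the $u_j$ with weights $B^{2j}$. The stationarity equation for the Whittle contrast of \cite{DL} is
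\begin{equation}\label{weq}
\sum_{j=J_0}^JB^{2j}\{u_j(\alpha)-\bar u(\alpha)\}\frac{\Lambda(B^j)}{\mu_j(\alpha)}=0 .
\end{equation}
We compute the variance of its solution afresh. The constant given in \cite{DL} differs from ours; it is derived from Lemma B.1 there, whose proof replaces a hyperbolic cosine by an exponential.

\begin{theorem}\label{whittle}
Assume Conditions \ref{reg} and \ref{geom}, with $J_0$ fixed and $P>0$. Every consistent solution $\widehat\alpha$ of (\ref{weq}) satisfies $B^J(\widehat\alpha-\alpha_0)\to_d\mathcal N(0,\varsigma_W^2)$, where
\[
\varsigma_W^2=c(B)\int w\,d\pi_B=c(B)\,\sigma_0^2\sum_{k\in\mathbb Z}\frac{B^{-|k|}}{\cosh^P(k\log B)},\qquad\sigma_0^2=\frac{2^{2-P}\Gamma(P)}{\Gamma(\frac{P+1}2)^2}.
\]
Moreover $\varsigma_W^2>\varsigma_*^2$.
\end{theorem}

\begin{proof}
Put $k=J-j$ and $\bar k=r^2/(1-r^2)$. Write $\mu_j(\alpha)=B^{(2-\alpha)j}I_j(\alpha)$. The $I_j$ are Riemann sums, and near $\alpha_0$ they converge in $C^2$ to a positive function. Hence $u_j-\bar u\to-(k-\bar k)\log B$ in $C^1$ for fixed $k$, and its $C^1$ norm is $O(1+k)$ uniformly. By (\ref{expand}),
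\[
\frac{\Lambda(B^j)}{G_0\mu_j(\alpha_0)}=1+B^{-j}\xi_j,\qquad\xi_{J-k}=\sqrt2\,Z(e_k)+o_p(1).
\]
The $\xi_j$ are bounded in $L^2$, because $\sum_l\nu_lf_p^4(l/B^j)l^{-2\alpha_0}=O(B^{-2j}\mu_j(\alpha_0)^2)$ when $P>0$.

Let $H(\alpha)$ be the left side of (\ref{weq}) divided by $G_0L^{2+\alpha-\alpha_0}$. The terms of $H'$ are bounded in $L^1$ by $C(1+k)^2r^k$, uniformly near $\alpha_0$. Put $d_k=r^k(k-\bar k)$. Dominated convergence gives
\[
LH(\alpha_0)=-\sqrt2\log B\;Z\Big(\sum d_ke_k\Big)+o_p(1),\qquad H'(\bar\alpha)\to_p r\,d'(r)\log^2B
\]
whenever $\bar\alpha\to_p\alpha_0$. By the mean value theorem, the limit law is centered Gaussian with variance $2\|\sum d_ke_k\|^2/(r\,d'(r)\log B)^2$.

The function $d(\zeta)$ is a multiple of $(\zeta-r)/(1-r\zeta)^2$. The latter has derivative $(1-r^2)^{-2}$ at $r$ and modulus $|1-r\zeta|^{-1}$ on the circle. So (\ref{planch}) gives the first formula for $\varsigma_W^2$. Direct integration shows that the Fourier coefficients of $w$ are $2\langle e_0,e_{|k|}\rangle=\sigma_0^2\cosh^{-P}(k\log B)$, which gives the second. Since $w$ is not constant, Jensen's inequality is strict.
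\end{proof}

\begin{corollary}\label{limit}
If $\alpha_0=4p$, then $\varsigma_*^2=2c(B)$. For all $p$ and $\alpha_0$, $\varsigma_*^2\sim16\log B$ as $B\downarrow1$. For $P>0$, in contrast,
\[
\varsigma_W^2\longrightarrow8\sigma_0^2\int_{\mathbb R}e^{-|y|}\cosh^{-P}y\,dy>0 .
\]
\end{corollary}

\begin{proof}
If $\beta=0$, then $V$ has the Takenaka--Malmquist orthonormal basis, whose Laplace transforms are $\frac{\sqrt{2t_k}}{z+t_k}\prod_{j<k}\frac{t_j-z}{t_j+z}$. Evaluating at $z=0$ gives $\|\Pi1\|^2=\sum2/t_k=(1-r^2)^{-1}$. By (\ref{pi1}), $D(r)^2=2$.

For the second claim, take $\omega_l=1$ and let $\mathcal I$ be $L^2$ times the squared distance from $\Pi_N\lambda$ to the span of $\Pi_N1$. This number depends on the scales but not on the choice of $L$. For fixed $B$ and $J_0=1$, (\ref{proj}) gives $\mathcal I\sim2B^{2J}/\varsigma_*^2$ as $J\to\infty$. Along any sequence $B\downarrow1$, choose $J$ so large that this equivalence persists, that $\rho^2\sim B^{2J}/(1-B^{-2})$, and that $n=o(\rho)$. Condition \ref{few} then holds, so (\ref{proj}) also gives $\mathcal I\sim\rho^2/4$. Hence $\varsigma_*^2\sim8(1-B^{-2})$.

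The last claim follows from $c(B)\sim8\log B$ and a Riemann sum.
\end{proof}

\section{Narrow bands and the plug-in rule}\label{sec6}

The narrow-band procedure of \cite{DL} uses only scales within a factor $1+o(1)$ of the finest one, say $b$. Suppose that such a band contains $n\to\infty$ distinct scales. By Theorem \ref{main}, its cutoff is $b\sqrt n$ when $n=o(b^2)$, and $n$ when $b^2=o(n)$. A narrow band of scales thus corresponds to a wide band of multipoles.

The plug-in rule of \cite{DL} returns to standard needlets when a preliminary estimate indicates $\alpha_0\ge4p$. The information in the Mexican energies has no such threshold. Standard needlets at levels $j\le J$ involve only degrees $l<B^{J+1}$. A regular estimator based on them therefore has asymptotic variance at least $8/B^2$, in the normalization $B^J$. By Corollary \ref{limit}, $\widetilde\alpha$ is below this bound for each $p$ and $\alpha_0$ once $B$ is close enough to one. Table 1 compares it with the Whittle estimator, computed from the same energies.

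\begin{center}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $B=2$ & $B=\sqrt2$ & $B=\sqrt[4]2$ & $B\downarrow1$\\ \hline
Whittle, $\varsigma_W^2$ & 14.9 & 16.9 & 19.0 & 22.2\\
Efficient, $\varsigma_*^2$ & 7.02 & 4.16 & 2.37 & 0\\ \hline
\end{tabular}

\smallskip
Table 1: Asymptotic variances when $\alpha_0=4p$.
\medskip
\end{center}

The results have two limitations. When $n$ and $\rho$ are of the same order and no scale dominates, Remark \ref{rate} gives the optimal rate, but we have not determined the constant. Also, for closely spaced scales the efficient weights are large and oscillating. Errors in the energies, such as those caused by cubature or by a mask, would reduce the gain, and we have not quantified this.

\appendix

\section{Auxiliary results: exponential sums}\label{appA}

Here $t_1,\dots,t_n$ are any distinct positive numbers, and $E$, $\tau$, $a$ are as in Section \ref{sec2}. We write $\|f\|_c=\|f\|_{L^2(c,\infty)}$ and
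\[
\Theta(z)=\prod_k\frac{t_k-z}{t_k+z}.
\]
No estimate below depends on the gaps between the $t_k$. For classical inequalities of this kind, see \cite{BE}. The first proof follows Khare and Tao \cite[Section 5]{KT} in estimating generalized Vandermonde determinants by a unitary integral.

\begin{lemma}\label{extrap}
Let $y_1<\dots<y_n$, and let $\ell_i$ be the Lagrange polynomials for these nodes. For $f\in E$ and $\re z\ge y_n$,
\[
|f(z)|\le\sum_i|f(y_i)|\,|\ell_i(z)|\,e^{-\tau(\re z-y_i)} .
\]
\end{lemma}

\begin{proof}
The Harish-Chandra--Itzykson--Zuber formula states that
\[
\det[e^{-t_ky_i}]=c(t)\prod_{i<j}(y_j-y_i)\int_{U(n)}\exp\Big(-\sum_iy_i\eta_i(U)\Big)dU,
\]
where $c(t)\ne0$ and $\eta_i(U)=\sum_kt_k|U_{ik}|^2\ge\tau$. Both sides are entire in the $y_i$. By Cramer's rule, the coefficient of $f(y_i)$ in $f(z)$ is a ratio of two such determinants. It equals $\ell_i(z)$ times the mean of $e^{-(z-y_i)\eta_i(U)}$ under a probability measure on $U(n)$.
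\end{proof}

Suppose that $L=n$ and that the nodes are $k\le n$ consecutive points $x_l$. The product of the distances from the $i$th node to the others is at least $(i-1)!\,(k-i)!\,(k-1)!/n^{2k-2}$. For $x$ to the right of the nodes, it follows that
\begin{equation}\label{lagr}
\sum_i|\ell_i(x)|\le\frac{(2n^2x)^{k-1}}{(k-1)!^2}\le C^ne^{nx}.
\end{equation}

\begin{lemma}\label{decay}
Let $f\in E$ and $c\ge0$.
\begin{itemize}
\item[(i)] If $0<\sigma<\tau$, $0<\eta\le1$ and $y>\kappa\ge(1+\eta^2)(1-\sigma/\tau)^{-2}a$, then
\[
|f(c+y)|\le\frac{e^{-\sigma(y-\kappa)}}{\eta\sqrt\sigma\,(y-\kappa)}\,\|f\|_c .
\]
\item[(ii)] If $\tau\ge2$, then $|f(c+y)|\le e^{8a-y}\|f\|_c$ for $y\ge8a+1$, and $\|f\|_c\le2\|f\|_{L^2(c,c+8a+1)}$.
\item[(iii)] For each $M\ge1$ there is $\sigma\in[M,2M]$ such that the sum $f^+$ of the terms of $f$ with $t_k>\sigma$ satisfies $|f^+(c+y)|\le C^ny^{-1}e^{-My}\|f\|_c$ for $y>0$. The constant $C$ is absolute.
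\end{itemize}
\end{lemma}

\begin{proof}
The space $E$ is translation invariant, so we may take $c=0$. Let $F$ be the Laplace transform of $f$. The rational function $F/\Theta$ belongs to the Hardy space of the left half-plane and has norm $\|f\|_0$ there. Thus
\[
|F(z)|\le|\Theta(z)|\,(2u)^{-1/2}\|f\|_0,\qquad u=-\re z>0 .
\]
Consider the contour $z=-\sigma-\eta|\xi|+i\xi$, $\xi\in\mathbb R$. The integral of $F(z)e^{zy}/(2\pi i)$ along it is the sum of the terms of $f(y)$ with $t_k>\sigma$. On each half of the contour $|dz|\le\sqrt2\,du/\eta$. The integral is therefore bounded by
\begin{equation}\label{contour}
\frac{\|f\|_0}{\eta\sqrt\sigma}\int_\sigma^\infty|\Theta(z)|\,e^{-uy}\,du .
\end{equation}

If $\sigma<\tau$, then $|t_k+z|^2\ge(t_k-\sigma)^2/(1+\eta^2)$ on the contour. Hence
\[
|\Theta(z)|^2=\prod_k\Big(1+\frac{4t_ku}{|t_k+z|^2}\Big)\le e^{2\kappa u},
\]
which proves (i). The first part of (ii) is the case $\sigma=\eta=1$, $\kappa=8a$. It implies $\|f\|_{8a+1}^2\le\frac12e^{-2}\|f\|_0^2$, which gives the second part.

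For (iii), take $\eta=1$. Then $|t+z|\ge\max(|\xi|,|t-\sigma|/\sqrt2)$ and $|t-z|\le t+\sigma+\sqrt2|\xi|$, so
\[
|\Theta(z)|\le3^n\prod_k\frac{t_k+\sigma}{|t_k-\sigma|}.
\]
The average of $\log\frac{t+\sigma}{|t-\sigma|}$ over $\sigma\in[M,2M]$ is bounded uniformly in $t$ and $M$. For some such $\sigma$ the product is thus at most $C^n$, and (\ref{contour}) applies.
\end{proof}

The next lemma passes from the lattice to the half-line. Its proof combines Lemma \ref{extrap} with the Gaussian-weighted sampling series of \cite{SS}.

\begin{lemma}\label{sampling}
Suppose that $n=o(L)$, $\tau\ge2$ and $a=O(1)$. For fixed $0<c<c'$ there is $C$ such that, for large $N$ and all $f\in E$,
\[
\|f\|_{c'}^2\le\frac CL\sum_{c\le x_l\le C}f(x_l)^2 .
\]
\end{lemma}

\begin{proof}
Put $g(z)=f(z^2/L^2)$. We claim that for integers $l_0\ge R\ge8n$,
\begin{equation}\label{block}
\int_{l_0+4R}^{l_0+5R}g(u)^2du\le C\sum_{l_0<l<l_0+7R}g(l)^2 .
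\end{equation}
The lemma follows from this and Lemma \ref{decay}(ii): take $R=\lfloor\epsilon L\rfloor$ with $\epsilon$ small, and cover $[L\sqrt{c'},L\sqrt{c'+8a+1}]$ by boundedly many such intervals.

Let $\mathcal R$ be the rectangle $l_0+2R+\frac12\le\re z\le l_0+7R-\frac12$, $|\im z|\le R$. Take the nodes $l_i=l_0+i\lfloor R/n\rfloor$, $1\le i\le n$. For $z\in\mathcal R$ we have $\re z^2\ge l_n^2$ and $|z^2-l_j^2|\le88Rl_0$, while $|l_i^2-l_j^2|\ge Rl_0|i-j|/n$. Lemma \ref{extrap} gives
\[
\sup_{\mathcal R}|g|\le\frac{(176n)^{n-1}}{(n-1)!}\max_i|g(l_i)|\le e^{7n}\max_i|g(l_i)| .
\]

For noninteger $u\in[l_0+4R,l_0+5R]$, integrate $g(z)e^{-(z-u)^2/R}/((z-u)\sin\pi z)$ around $\mathcal R$. On the boundary, $|z-u|\ge R$ and $|e^{-(z-u)^2/R}/\sin\pi z|\le Ce^{-R}$. The residue theorem yields
\[
g(u)=\sum_{l\in\mathcal R\cap\mathbb Z}g(l)h(u-l)+O\Big(e^{-R/8}\max_i|g(l_i)|\Big),\qquad h(u)=\frac{\sin\pi u}{\pi u}e^{-u^2/R}.
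\]
The Fourier transform of $h$ is the convolution of $1_{[-\pi,\pi]}$ with a probability density. Hence $\sum_j\widehat h(\theta+2\pi j)^2\le1$, and the sum above has squared $L^2$ norm at most $\sum g(l)^2$. Since $Re^{-R/4}$ is bounded, (\ref{block}) follows.
\end{proof}

\begin{lemma}\label{approx}
Suppose either that $a=1$ and $\tau\to\infty$, or that Condition \ref{many} holds. For $\phi\in C_c^\infty(0,1)$ and an integer $m\ge0$ there are $f_N\in E$ such that, uniformly in $l$,
\[
|f_N(x_l)-\phi(x_l)|\le o(1)\min(1,x_l)^me^{-x_l}.
\]
\end{lemma}

\begin{proof}
In the first case $\Theta(z)\to e^{-z}$ pointwise; this is the classical all-pass approximation of a delay. For $\varphi\in C_c^\infty(-\infty,1)$ put $\Phi(z)=\int\varphi(x)e^{-zx}dx$ and
\[
\mathcal A\varphi(x)=\frac1{2\pi i}\int_{\re z=-1}\Theta(z)e^z\Phi(z)e^{zx}dz,\qquad x\ge0 .
\]
Since $|e^z\Phi(z)|\le C|z|^{-2}$ for $\re z\le-1$, we may close the contour to the left. This shows that $\mathcal A\varphi\in E$. On the line of integration $|\Theta|\le\prod\frac{t_k+1}{t_k-1}\le e^2$ and $\Phi$ decays rapidly. By dominated convergence,
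\[
\sup_{x\ge0}e^x|(\mathcal A\varphi-\varphi)^{(j)}(x)|\to0\qquad\text{for every }j .
\]
Apply this to $\phi$ and to functions $\chi_i$ equal to $x^i/i!$ near the origin, $0\le i<m$. The matrix $((\mathcal A\chi_i)^{(j)}(0))_{i,j<m}$ tends to the identity. So there are $c_i=o(1)$ such that $f_N=\mathcal A\phi-\sum c_i\mathcal A\chi_i$ vanishes to order $m$ at $0$. Taylor's formula gives the claim.

Under Condition \ref{many} we have $a\to0$. Put $M=n/\sqrt a$. At most $Ma=o(n)$ exponents are smaller than $M$. Let $k=n-o(n)$ be the number of the others, and let $f_N$ be the element of their span that interpolates $\phi$ at $x_1,\dots,x_k$. There is $\epsilon>0$ such that, for large $N$, $x-y\ge\epsilon x$ whenever $x\ge x_k$ and $y\in\operatorname{supp}\phi$. Lemma \ref{extrap} and (\ref{lagr}) give $|f_N(x)|\le C^ne^{nx-\epsilon Mx}$ for $x\ge x_k$. This is $o(1)e^{-x}$, because $M/n\to\infty$.
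\end{proof}

\section{Auxiliary results: the limit spaces}\label{appB}

\begin{proof}[Proof of Proposition \ref{spaces}]
It suffices to prove (a) on a set with dense span. Under Condition \ref{few} or \ref{many}, Lemma \ref{approx} with $m\ge|\beta|$ covers the functions $x^\beta\phi$, $\phi\in C_c^\infty(0,1)$. Under Condition \ref{geom}, $\psi_m(2q^kx)\in E$ for large $N$. Since $\beta+m>-\frac12$, dominated convergence covers each $e_k$.

For (b) and (c), let $v\in V_N$ correspond to $f\in E$, with $\|v'\|\le1$. For all fixed $0<c<c''$,
\begin{equation}\label{local}
L^{-1}\sum_{c\le x_l\le c''}f(x_l)^2=O(1).
\end{equation}
Fix $0<\epsilon<1$. The following estimates are uniform in $v$.

\emph{Few scales.} Lemma \ref{sampling} and (\ref{local}) give $\|f\|_\epsilon=O(1)$. Apply Lemma \ref{decay}(i) with $\sigma=\sqrt\tau\to\infty$, $\eta^2=\epsilon/2$ and $\kappa=1+\epsilon$. We get $|f(x)|\le o(1)e^{-x}$ for $x\ge1+3\epsilon$, which proves (b) and (c). If instead $n+\rho=o(L)$, then $a\to0$ and we may take $\kappa=\epsilon$. This gives $V=\{0\}$, as used in Remark \ref{rate}.

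\emph{Many scales.} We have $|f(x_l)|\le n^C$ for $2\le l\le n+1$. Lemma \ref{extrap} and (\ref{lagr}) give $|f|\le C^n$ on $[1+\epsilon,4]$. Hence $\|f\|_{1+\epsilon}\le C^n$ by Lemma \ref{decay}(ii). Apply Lemma \ref{decay}(iii) with $M=n/\sqrt a$. Since $M/n\to\infty$,
\[
|f^+(x)|\le o(1)e^{-x}\qquad(x\ge1+2\epsilon).
\]
The remainder $f^-=f-f^+$ has at most $Ma=o(L)$ terms, and it satisfies (\ref{local}) for $c=1+2\epsilon$. Lemma \ref{sampling} now gives $\|f^-\|_{1+3\epsilon}=O(1)$. Lemma \ref{decay}(i), with $\sigma=\tau/2\to\infty$, $\eta=1$ and $\kappa=8a\to0$, shows that $|f^-(x)|\le o(1)e^{-x}$ for $x\ge1+4\epsilon$. Again (b) and (c) follow.

\emph{Geometric scales.} Lemma \ref{sampling} gives $\|f\|_\epsilon=O(1)$, and (b) follows from Lemma \ref{decay}(ii). For (c) we begin as in the Clarkson--Erd\H os theorem \cite{BE}. By M\"untz's formula, the distance in $L^2(0,\infty)$ from $e^{-t_kx}$ to the span of the other exponentials is
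\[
(2t_k)^{-1/2}\prod_{j\ne k}\frac{|t_k-t_j|}{t_k+t_j}\ge C^{-1}t_k^{-1/2}.
\]
Applying this to $f(\cdot+\epsilon)$, where $f=\sum c_ke^{-t_kx}$, we obtain
\begin{equation}\label{coef}
|c_k|\le C\sqrt{t_k}\,e^{\epsilon t_k}\|f\|_\epsilon ,
\end{equation}
with $C$ depending only on $B$.

Suppose now that $v_N'$ converges weakly to $v$ along a subsequence, and let $f_N$ be the corresponding exponential sums. By (\ref{coef}) we may assume that all their coefficients converge. We get a series $f=\sum_{k\ge0}c_ke^{-t_kx}$ with $\sup_{x\ge2\epsilon}e^x|f_N-f|\to0$ for every $\epsilon$. Thus $v=x^\beta f$, and (\ref{coef}) holds for this $f$. Since $v\in L^2$, we have $\|f\|_\epsilon\le C\epsilon^{-|\beta|}$. Choosing $\epsilon=1/t_k$ shows that $c_k$ grows at most geometrically.

The Mellin transform $F(z)=\int_0^\infty f(x)x^{z-1}dx$ is analytic for $\re z>P/2$. For large $\re z$,
\[
2^zF(z)/\Gamma(z)=c(q^{-z}),\qquad c(\zeta)=\sum c_k\zeta^k .
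\]
The left side is then periodic in the whole half-plane, so $c$ extends analytically to $|\zeta|<q^{-P/2}$. The zeros of $1/\Gamma$ force $c$ to vanish at every zero of $Q_m$ in this disc. Hence
\[
F(z)=\gamma^{-1}2^{-z}\Psi(z)\,d(q^{P/2-z})
\]
for some $d=\sum d_k\zeta^k$ analytic in the unit disc.

By Plancherel's theorem, $\int|F(P/2+\epsilon+i\xi)|^2d\xi=2\pi\|x^\epsilon v\|^2$, which is bounded for $0<\epsilon<1$. Also $|\Psi|$ is bounded below on the rectangle $P/2\le\re z\le P/2+1$, $|\im z|\le\pi/\log q$. Therefore $d\in H^2$. By (\ref{planch}), the series $\sum d_ke_k$ converges in $V$. By (\ref{mellin}) and the uniqueness of Mellin transforms, its sum is $v$. This proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} J. Agler and J. E. McCarthy, \emph{Asymptotic M\"untz--Sz\'asz theorems}, arXiv:2206.12487.

\bibitem{Ba} J.-M. Bardet, \emph{Statistical study of the wavelet analysis of fractional Brownian motion}, IEEE Trans. Inform. Theory \textbf{48} (2002), 991--999.

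\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BF} A. Brouste and M. Fukasawa, \emph{Local asymptotic normality property for fractional Gaussian noise under high-frequency observations}, Ann. Statist. \textbf{46} (2018), 2045--2061.

\bibitem{Ca} S. Castruccio, \emph{Efficient estimation for Gaussian fields under infill asymptotics: a unified theory}, arXiv:2612.19977.

\bibitem{DL} C. Durastanti and X. Lan, \emph{High-frequency tail index estimation by nearly tight frames}, arXiv:1303.0148.

\bibitem{DLM2} C. Durastanti, X. Lan and D. Marinucci, \emph{Needlet-Whittle estimates on the unit sphere}, Electron. J. Stat. \textbf{7} (2013), 597--646.

\bibitem{DLM1} C. Durastanti, X. Lan and D. Marinucci, \emph{Gaussian semiparametric estimates on the unit sphere}, Bernoulli \textbf{20} (2014), 28--77.

\bibitem{GM} D. Geller and A. Mayeli, \emph{Nearly tight frames and space-frequency analysis on compact manifolds}, Math. Z. \textbf{263} (2009), 235--264.

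\bibitem{GS} U. Grenander and G. Szeg\H o, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.

\bibitem{KT} A. Khare and T. Tao, \emph{On the sign patterns of entrywise positivity preservers in fixed dimension}, arXiv:1708.05197.

\bibitem{LM} X. Lan and D. Marinucci, \emph{On the dependence structure of wavelet coefficients for spherical random fields}, arXiv:0805.4154.

\bibitem{Ma} A. Mayeli, \emph{Asymptotic uncorrelation for Mexican needlets}, arXiv:0806.3009.

\bibitem{MRT} E. Moulines, F. Roueff and M. S. Taqqu, \emph{On the spectral density of the wavelet coefficients of long memory time series with application to the log-regression estimation of the memory parameter}, arXiv:math/0512635.

\bibitem{SS} G. Schmeisser and F. Stenger, \emph{Sinc approximation with a Gaussian multiplier}, Sampl. Theory Signal Image Process. \textbf{6} (2007), 199--221.

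\bibitem{SW} A. B. Simas and J. Wallin, \emph{Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling}, arXiv:2610.09105.

\bibitem{St} A. J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control \textbf{2} (1959), 101--112.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\end{thebibliography}
\end{document}
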